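\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{openProblem}{Open Problem}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\algobox}[2]{\centering\fbox{\begin{minipage}{0.92\linewidth}
\centerline{\textbf{#1}}\smallskip #2\end{minipage}}}

\title{Accelerated Minimization of the Worst Group Loss\\
with Near-Optimal Oracle Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the oracle complexity of minimizing
the largest of $m$ group averages of $n$ smooth convex losses. For condition
number $\kappa$, it is $m+\sqrt\kappa$ when a query returns the gradient of a
weighted sum of the groups. The best previous bound was $m+\sqrt{m\kappa}$.
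When a query evaluates a single loss, the complexity is
$n+(mn^2\kappa)^{1/3}+\sqrt{n\kappa}$. The case $m=n$ closes the gap left by
Carmon, Jambulapati, Jin and Sidford for the maximum of smooth functions. Both
upper bounds allow any convex uncertainty set, and neither depends on the
Lipschitz constants of the losses.
\end{abstract}

\section{Introduction}

Let $f_1,\ldots,f_n:\reals^d\to\reals$ be convex losses with $L$-Lipschitz
gradients. Let $\pi_1,\ldots,\pi_m$ be known distributions on
$\{1,\ldots,n\}$, called groups, with $m\le n$. The loss of group $j$ is
$F_j=\sum_i\pi_{ji}f_i$, and we write $F=(F_1,\ldots,F_m)$. We study the problem
\begin{equation}\label{eq:problem}
\min_{x\in X}P(x),\qquad
P(x)=\max_{y\in Y}\left[y^\top F(x)-c(y)\right].
\end{equation}
Here $X$ is a compact convex set of diameter at most $R$, $Y$ is a nonempty
closed convex subset of the probability simplex $\cS_m$, and $c$ is a
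continuous convex penalty. All three are known. Taking $Y=\cS_m$ and $c=0$
gives the worst group loss used in robust learning \cite{SKHL}. If each group
is a single example, this is the maximal loss $\max_if_i(x)$. Learning under
convex constraints also has this form.

Let $P^*$ be the optimal value. A point $x\in X$ is $\epsilon$-accurate if
$P(x)\le P^*+\epsilon$. We put $\kappa=LR^2/\epsilon$ and assume $\kappa\ge2$.
We count two kinds of queries.
\begin{itemize}
\item A \emph{batch query} $(x,y)\in X\times\cS_m$ returns $F(x)$ and
$\sum_jy_j\nabla F_j(x)$. This is the first-order oracle of $y^\top F(x)$. It
corresponds to one forward and one backward pass.
\item An \emph{example query} $(i,x)$, with $x\in X$, returns $f_i(x)$ and
$\nabla f_i(x)$.
\end{itemize}
For $m=1$ the complexities are $\sqrt\kappa$ and $n+\sqrt{n\kappa}$, up to
logarithmic factors \cite{Nes04,SZ,WS}. The question is how much more is needed
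when the weights $y$ are chosen adversarially.

For batch queries, the known bounds multiply $\sqrt\kappa$ by a power of $m$,
unless they depend polynomially on a Lipschitz constant. Fomin and Gasnikov
\cite{FG} recently reduced this factor from $m$ to $\sqrt m$. Their bound is
tight for $m=1$. We show that for problem \eqref{eq:problem} no power of $m$ is
needed: a deterministic method finds an $\epsilon$-accurate point with
\[
O\left(m\log\kappa+\sqrt{\kappa\log(2m)}\right)
\]
batch queries.

For example queries, the most studied case is the maximal loss. Carmon,
Jambulapati, Jin and Sidford \cite{CJJS21} proved a lower bound of order
$n\kappa^{1/3}+\sqrt{n\kappa}$ for losses with a large enough Lipschitz
constant. It was matched when $L$ grows like $1/\epsilon$ \cite{CJJS21}, and
when $n$ is a sufficiently large power of $1/\epsilon$ \cite{CJJS24}. A
polynomial gap remained in general. We give a randomized method for
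\eqref{eq:problem} that uses
\[
\tilde O\left(n+(mn^2\kappa)^{1/3}+\sqrt{n\kappa}\right)
\]
example queries, where $\tilde O$ omits logarithmic factors. At $m=n$ this
closes the gap. For every $m$ the bound is at most
$\tilde O(mn+\sqrt{n\kappa})$. In particular, once $\kappa\ge m^2n$, the worst
group loss is as cheap to minimize as the average loss.

We also prove matching lower bounds, in both models, for randomized algorithms.
The table compares query counts without constants and logarithms. In it
$\nu=L_0R/\epsilon$, where $L_0$ is a Lipschitz constant of the losses. Bounds
for strongly convex problems are converted by adding a regularizer of strength
$\epsilon/R^2$.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l|l}\hline
Setting & Method & Queries\\\hline
Batch queries & Linearization \cite{Nes04}, cutting planes \cite{Gla}
 & $m\sqrt\kappa$\\
 & Fomin and Gasnikov \cite{FG} & $m+\sqrt{m\kappa}$\\
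 & \textbf{Theorem \ref{thm:batch}} (tight) & $m+\sqrt\kappa$\\\hline
Example queries, & Linearization \cite{Nes04} & $n\sqrt\kappa$\\
maximal loss & Carmon et al.\ \cite{CJJS21}
 & $n\nu^{2/3}+\sqrt n\,\nu+\sqrt{n\kappa}$\\
 & Carmon et al.\ \cite{CJJS24} & $n\kappa^{1/3}+\nu^2$\\
 & \textbf{Theorem \ref{thm:example}} (tight)
 & $n\kappa^{1/3}+\sqrt{n\kappa}$\\\hline
Example queries, & Linearization \cite{Nes04} & $n\sqrt\kappa$\\
$m$ groups & Carmon and Hausler \cite{CH} & $n\nu^{2/3}+\nu^2$\\
 & \textbf{Theorem \ref{thm:example}} (tight)
 & $n+(mn^2\kappa)^{1/3}+\sqrt{n\kappa}$\\\hline
\end{tabular}
\end{center}

These are results about oracle complexity. Like the minimax method of
\cite[Section 2.3]{Nes04}, our methods solve an explicit convex--concave problem
between queries. We assume that it is solved exactly and do not count its
arithmetic cost.

\paragraph{Technical contribution:}
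Smoothing the maximum with entropy creates curvature proportional to the
squared gradients of the losses. Both methods avoid paying for this curvature
by storing the Jacobian of $F$ at one point and treating the resulting bilinear
term exactly. Only the \emph{change} in the gradients remains. We bound it by
the midpoint gaps $F_j(x)+F_j(x')-2F_j(\frac{x+x'}2)$.

With batch queries, a weight vector with a large average midpoint gap is
provably not dual optimal, so we can cut it from $Y$. On the weights that
remain, one stored Jacobian stays accurate until the error has been halved.
With example queries, the same gaps bound the variance of the sampled gradients
and of the sampled values. Moving halfway back to the reference point recovers
these gaps and cancels both variance terms. This yields a linearly convergent
solver whose cost on a ball grows with the squared radius. An accelerated outer
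loop keeps the sum of the squared radii small.

\paragraph{Additional related work:}
Entropy smoothing is due to Nesterov \cite{Nes05}, and the accelerated proximal
point method to G\"uler \cite{Gul}. Shalev-Shwartz and Zhang \cite{SZ}
accelerated a stochastic solver by calling it on subproblems of condition number
about $n$; see also \cite{FGKS,LMH}. We use this scheme, and inequality
\eqref{eq:prox} below is a version of their lower bound from an approximate
proximal point. The bound on the squared proximal steps goes back to Monteiro
and Svaiter \cite{MS}. Restricting subproblems to balls was developed in
\cite{Ball,CJJS21,CH}, and \cite{CJJS24} used linear approximations of the
losses inside these balls in order to sample from the softmax distribution.

Our inner solver combines the control variates of \cite{JZ} with stochastic
mirror descent for saddle points \cite{NJLS}. Its analysis uses local norms, as
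in \cite{CJST}, and an exponential supermartingale, as in \cite{ACFS}. The batch
method includes an extragradient correction \cite{Nem04}. The lower bounds adapt
the randomized chains of \cite{WS,CJJS21} and the Gaussian conditioning used in
\cite{BHSW}.

The methods of \cite{Gla,FG} allow an arbitrary concave Lipschitz dependence on
$y$, and they need only $\tilde O(m)$ gradients in $y$. We use the structure of
\eqref{eq:problem}, and we read the vector $F(x)$ throughout the run.

\section{Preliminaries}\label{sec:prelim}

The norm $\|\cdot\|$ is Euclidean, $\Pi_X$ is the projection onto $X$, and
$\nabla F(x)$ is the $m\times d$ Jacobian. We write $\ell=1+\log m$,
$H(y)=\sum_jy_j\log y_j$ and $\KL(y\|p)=\sum_jy_j\log(y_j/p_j)$. We use two
standard inequalities, valid for $y,p\in\cS_m$ and $u\in\reals^m$:
\begin{equation}\label{eq:kl}
\sum_j(\sqrt{y_j}-\sqrt{p_j})^2\le\KL(y\|p),\qquad
y^\top u\le\KL(y\|p)+\log\sum_jp_je^{u_j}.
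\end{equation}
The next two lemmas are elementary and are proved in Appendix \ref{app:basic}.

\begin{lemma}\label{lem:entropy}
Let $\psi$ be finite and concave on a convex set $Z\subseteq\cS_m$, let $a>0$,
and let $p$ maximize $\psi-aH$ on $Z$. Then, for all $y\in Z$,
\[
\psi(y)-aH(y)\le\psi(p)-aH(p)-a\,\KL(y\|p).
\]
In particular, on $Z$ the function $\KL(\cdot\|p)$ is finite and differs from
$H$ by a linear function.
\end{lemma}

\begin{lemma}\label{lem:gap}
Let $f$ be convex with $L$-Lipschitz gradient, and let
$J=f(x)+f(x')-2f(\frac{x+x'}2)$. Then
\begin{enumerate}
\item[(a)] $\|\nabla f(x)-\nabla f(x')\|^2\le4LJ$;
\item[(b)] $\nabla f(x)^\top(x-x')\ge f(x)-f(x')+J$;
\item[(c)] $\left(f(x)-f(x')-\nabla f(x')^\top(x-x')\right)^2\le4L\|x-x'\|^2J$.
\end{enumerate}
\end{lemma}

Both methods run in \textbf{phases}. A phase receives $\Delta$ and a
$\Delta$-accurate point $w_0$, and returns a $(\Delta/2)$-accurate point. To
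start, we linearize $F$ at any point of $X$ and solve the linearized version of
\eqref{eq:problem}. This takes $m$ batch queries or $n$ example queries. The
linearization errors lie in $[0,LR^2/2]$, so the result is
$(LR^2/2)$-accurate. We then run phases until $\Delta\le\epsilon$. The quantity
$\kappa_\Delta=LR^2/\Delta$ takes the values $2,4,8,\ldots$ and stays below
$\kappa$.

Within a phase we use the \textbf{smoothed objective}
\[
G(x)=\max_{y\in Y}\left[y^\top F(x)-\rho(y)\right],\qquad
\rho=c+\theta H,\qquad\theta=\frac{\Delta}{4\ell}.
\]
Since $-\log m\le H\le0$, we have $P\le G\le P+\Delta/4$.

\section{Main Results}

Section \ref{sec:outer} describes the outer loop shared by the two methods.
Sections \ref{sec:batch} and \ref{sec:example} give the methods, and Section
\ref{sec:lower} states the lower bounds. The upper bounds are proved in Sections
\ref{sec:pfbatch} and \ref{sec:pfexample}, and the lower bounds in Appendix
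\ref{app:lower}.

\subsection{The outer loop}\label{sec:outer}

Let $\tau\in(0,1/4]$ and $\lambda>0$ satisfy $\tau^2\lambda R^2\le\Delta/2$, and
let $K=\lceil8/\tau\rceil$. Set $z_0=w_0$. Step $t=1,\ldots,K$ forms the point
$q_t$ below, computes from it a point $w_t\in X$ and a vector $g_t$, and updates
$z_t$:
\begin{equation}\label{eq:outer}
q_t=(1-\tau)w_{t-1}+\tau z_{t-1},\qquad
z_t=\Pi_X\left(z_{t-1}-\frac{g_t}{2\tau\lambda}\right).
\end{equation}

\begin{lemma}\label{lem:outer}
Suppose that $u\in X$ and real numbers $V,v_t,\sigma_t$ satisfy, for
$t=1,\ldots,k$,
\begin{equation}\label{eq:step}
v_t+\tau g_t^\top(u-z_{t-1})+\frac{\|g_t\|^2}{4\lambda}+\sigma_t
\le(1-\tau)v_{t-1}+\tau V.
\end{equation}
Then
\[
(v_k-V)+\tau\sum_{t=0}^{k-1}(v_t-V)+\sum_{t=1}^k\sigma_t\le v_0-V+\Delta/2.
\]
\end{lemma}
\begin{proof}
The projection is nonexpansive, so
\[
\tau g_t^\top(z_{t-1}-u)\le
\tau^2\lambda\left(\|z_{t-1}-u\|^2-\|z_t-u\|^2\right)
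+\frac{\|g_t\|^2}{4\lambda}.
\]
Add this to \eqref{eq:step}, sum over $t$, and use
$\tau^2\lambda R^2\le\Delta/2$.
\end{proof}

\subsection{Batch queries}\label{sec:batch}

The method in Figure \ref{fig:batch} computes one Jacobian per phase. It never
forms the matrix $E$. It needs only $E^\top p$ and $E^\top p^+$, and each of
these costs one batch query.

\begin{figure}[htbp]
\algobox{Procedure Batch-Phase$(w_0,\Delta)$}{
Set $\lambda=800L\ell$, $\tau=\min\{1/4,\sqrt{\Delta/(2\lambda R^2)}\}$ and
$Y_0=Y$.\\
Obtain $F(w_0)$ and $A=\nabla F(w_0)$ with $m$ queries. For $t=1,\ldots,K$:
\begin{enumerate}
\item Query $F$ at $a_t=(w_0+w_{t-1})/2$ and let
\[
Y_t=\{y\in Y_{t-1}:\ y^\top F(a_t)-c(y)\ge P(w_0)-\Delta\}.
\]
\item Let $p$ maximize $y^\top F(w_{t-1})-\rho(y)$ on $Y_t$. Let $q=q_t$ be as in
\eqref{eq:outer}, and write $E=\nabla F(q)-A$. Query $(q,p)$ and define
\[
M(x,y)=y^\top\big(F(q)+A(x-q)\big)+p^\top E(x-q)-\rho(y)
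+\tfrac\theta2\KL(y\|p).
\]
\item Let $(w_t,p^+)$ be a saddle point of $M(x,y)+\frac\lambda2\|x-q\|^2$ on
$X\times Y_t$. Query $F$ at $w_t$.
\item Query $(q,p^+)$. Set $g_t=E^\top(p^+-p)-\lambda(w_t-q)$ and update $z_t$
by \eqref{eq:outer}.
\end{enumerate}
Find a distribution $\beta$ on the points $w_0,\ldots,w_K,a_1,\ldots,a_K$ that
minimizes $\max_{y\in Y}[\sum_u\beta_u\,y^\top F(u)-c(y)]$. Return
$\sum_u\beta_uu$.}
\caption{One phase with batch queries}\label{fig:batch}
\end{figure}

\begin{theorem}\label{thm:batch}
If $w_0$ is $\Delta$-accurate, Batch-Phase returns a $(\Delta/2)$-accurate point
after $O(m+\sqrt{\ell\kappa_\Delta})$ batch queries. Consequently,
$O(m\log\kappa+\sqrt{\ell\kappa})$ batch queries suffice to find an
$\epsilon$-accurate point.
\end{theorem}

\subsection{Example queries}\label{sec:example}

Here $w_t$ is an approximate proximal point of $G$. Fix $q\in X$ and
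$r,\lambda>0$, and define
\begin{align*}
B&=\{x\in X:\|x-q\|\le r\},\\
\cL(x,y)&=y^\top F(x)+\tfrac\lambda2\|x-q\|^2-\rho(y),\\
\Phi(x)&=\max_{y\in Y}\cL(x,y)=G(x)+\tfrac\lambda2\|x-q\|^2.
\end{align*}
The procedure in Figure \ref{fig:epoch} reduces the suboptimality of $\Phi$ on
$B$ by a constant factor.

\begin{figure}[htbp]
\algobox{Procedure Epoch$(\tilde x)$}{
Set $\eta=1/(8L)$, $\gamma=1/(64mLr^2)$ and
$T=\lceil8L/\lambda+128mLr^2/\theta\rceil$.\\
Query all $n$ losses at $\tilde x\in B$, and write
\[
d_i(x)=f_i(x)-f_i(\tilde x)-\nabla f_i(\tilde x)^\top(x-\tilde x),\qquad
D_j=\textstyle\sum_i\pi_{ji}d_i.
\]
The function $\cL_0(x,y)=\cL(x,y)-y^\top D(x)$ is now known explicitly.\\
Let $x_0=\tilde x$, let $y_0$ maximize $\cL(\tilde x,\cdot)$ on $Y$, and let
$\xi_0=0$, $\zeta_0=0$. For $t=1,\ldots,T$:
\begin{enumerate}
\item Let $(x_t,y_t)$ be the saddle point on $B\times Y$ of
\[
\cL_0(x,y)+\xi_{t-1}^\top x+\zeta_{t-1}^\top y
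+\frac{\|x-x_{t-1}\|^2}{2\eta}-\frac{\KL(y\|y_{t-1})}\gamma.
\]
\item Draw $j\sim y_t$ and $i\sim\pi_j$. Set $\xi_t=\nabla d_i(x_t)$.
\item Draw a new $j$ uniformly and $i\sim\pi_j$. Set $\zeta_t=m\,d_i(x_t)\,e_j$,
where $e_j$ is the $j$th unit vector.
\end{enumerate}
Return $x^+=\frac12\tilde x+\frac1{2T}\sum_{t=1}^Tx_t$.}
\caption{The inner solver}\label{fig:epoch}
\end{figure}

\begin{theorem}\label{thm:epoch}
Epoch makes $O(n+L/\lambda+mLr^2/\theta)$ example queries, and
\[
\E\,\Phi(x^+)-\min_B\Phi\le\tfrac78\Big(\Phi(\tilde x)-\min_B\Phi\Big).
\]
\end{theorem}

The length of the proximal step is not known in advance, so the method in Figure
\ref{fig:example} finds the radius by doubling.

\begin{figure}[htbp]
\algobox{Procedure Example-Phase$(w_0,\Delta,\delta)$}{
Set $\tau=\min\{1/4,\ (n/\kappa_\Delta)^{1/2},\ (n/(m\ell\kappa_\Delta))^{1/3}\}$,
\ $\lambda=\Delta/(2\tau^2R^2)$,\\
$r_0=\sqrt{\Delta/(\lambda K)}$ and
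$S=\lceil8\log(300K^5\kappa_\Delta/\delta)\rceil$. For $t=1,\ldots,K$:
\begin{enumerate}
\item Let $q=q_t$ be as in \eqref{eq:outer}, and let $r=r_0$.
\item Run a \emph{trial}: minimize $\Phi$ on $B$ with $F$ replaced by its
linearization at $q$, and then apply Epoch $S$ times in succession. Call the
result $w$.
\item If $\|w-q\|>r/2$, double $r$ and go to step 2.
\item Set $w_t=w$ and $g_t=\lambda(q-w_t)$. Update $z_t$ by \eqref{eq:outer}.
\end{enumerate}
Return $\frac1K\sum_{t=0}^{K-1}w_t$.\\
\emph{Budget:} if the next trial would bring the sum of $(r/r_0)^2$ over all
trials above $600K$, stop and return $w_0$.}
\caption{One phase with example queries}\label{fig:example}
\end{figure}

\begin{theorem}\label{thm:example}
Let $\delta\in(0,1/2)$. If $w_0$ is $\Delta$-accurate, Example-Phase returns a
$(\Delta/2)$-accurate point with probability at least $1-\delta$, after $O(nKS)$
example queries. Consequently,
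\[
O\left(\left(n\log\kappa+(\ell mn^2\kappa)^{1/3}+\sqrt{n\kappa}\right)
\log\frac{\ell\kappa}\delta\right)
\]
example queries suffice to find an $\epsilon$-accurate point with probability at
least $1-\delta$.
\end{theorem}

\subsection{Lower bounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Fix $L,R,\epsilon$ with $\kappa\ge2$, and let $m$ divide $n$. Let $Y=\cS_m$ and
$c=0$, and let the groups be uniform on the parts of a partition into $m$ equal
sets. Let $X$ be the ball of radius $R/2$ about the origin, in sufficiently high
dimension. Consider a randomized algorithm that finds an $\epsilon$-accurate
point with probability at least $2/3$ for all convex losses with $L$-Lipschitz
gradients. Its worst-case number of queries is
\begin{enumerate}
\item $\Omega(n+(mn^2\kappa)^{1/3}+\sqrt{n\kappa})$ if it uses example queries;
\item $\Omega(m+\sqrt\kappa)$ if it uses batch queries.
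\end{enumerate}
\end{theorem}

The terms that involve $\kappa$ come from losses that are also $LR$-Lipschitz on
$X$. The terms $n$ and $m$ come from affine losses with large slopes.

\section{Proof of Theorem \ref{thm:batch}}\label{sec:pfbatch}

Let $x^*$ minimize $P$ on $X$. By the minimax theorem, some $y^*\in Y$ satisfies
$y^{*\top}F(x)-c(y^*)\ge P^*$ for all $x\in X$. Since $P^*\ge P(w_0)-\Delta$,
every $Y_t$ contains $y^*$. The model $M$ is affine in $x$. By Lemma
\ref{lem:entropy}, it is continuous and concave in $y$ on $Y_t$. Hence all steps
are well defined. Put
\[
v_t=\max_{y\in Y_t}\left[y^\top F(w_t)-\rho(y)\right],\qquad V=P^*+\Delta/4,
\]
so that $v_0-V\le\Delta$. We first show that the stored Jacobian is accurate on
the weights that survive the cut.

\begin{lemma}\label{lem:stale}
If $v_{t-1}\le P^*+2\Delta$, then at step $t$ every $y\in Y_t$ satisfies
\[
\|E^\top(y-p)\|^2\le\tfrac12\lambda\theta\,\KL(y\|p).
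\]
\end{lemma}
\begin{proof}
For $y\in Y_t$ we have
\begin{align*}
y^\top F(w_0)-c(y)&\le P(w_0),\\
y^\top F(w_{t-1})-c(y)&\le v_{t-1}\le P(w_0)+2\Delta,\\
y^\top F(a_t)-c(y)&\ge P(w_0)-\Delta.
\end{align*}
Therefore $y^\top(F(w_0)+F(w_{t-1})-2F(a_t))\le4\Delta$. By Lemma
\ref{lem:gap}(a),
\[
\sum_jy_j\|\nabla F_j(w_{t-1})-\nabla F_j(w_0)\|^2\le16L\Delta.
\]
Also $\|\nabla F_j(q)-\nabla F_j(w_{t-1})\|\le L\tau R\le\sqrt{L\Delta}$. Hence
the rows $E_j$ of $E$ satisfy
$(\sum_jy_j\|E_j\|^2)^{1/2}\le5\sqrt{L\Delta}$. The same holds for $p$, because
$p\in Y_t$. By Cauchy--Schwarz and \eqref{eq:kl},
\[
\|E^\top(y-p)\|\le
\sum_j|\sqrt{y_j}-\sqrt{p_j}|\,(\sqrt{y_j}+\sqrt{p_j})\|E_j\|
\le10\sqrt{L\Delta\,\KL(y\|p)}.
\]
Finally, $100L\Delta=\lambda\theta/2$.
\end{proof}

\begin{lemma}\label{lem:batchstep}
If $v_{t-1}\le P^*+2\Delta$, then \eqref{eq:step} holds at step $t$ with $u=x^*$
and $\sigma_t=0$.
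\end{lemma}
\begin{proof}
Write $s=w_t-q$, $b=E^\top(p^+-p)$ and $k=\KL(p^+\|p)$, so that
$g_t=b-\lambda s$. For $y\in Y_t$, Lemma \ref{lem:stale} gives
$(y-p)^\top Es\le\frac\theta2\KL(y\|p)+\frac\lambda4\|s\|^2$. By smoothness and
$L\le\lambda/2$,
\[
y^\top F(w_t)-\rho(y)
\le y^\top\big(F(q)+(A+E)s\big)-\rho(y)+\tfrac L2\|s\|^2
\le M(w_t,y)+\tfrac\lambda2\|s\|^2.
\]
Maximizing over $Y_t$ yields $v_t\le M(w_t,p^+)+\frac\lambda2\|s\|^2$. The
optimality condition for $w_t$ now gives, for every $x\in X$,
\[
M(x,p^+)\ge M(w_t,p^+)-\lambda s^\top(x-w_t)
\ge v_t-\lambda s^\top(x-q)+\tfrac\lambda2\|s\|^2.
\]
By convexity, $F(x)\ge F(q)+(A+E)(x-q)$ in each coordinate. Thus
\begin{align}
p^{+\top}F(x)-\rho(p^+)&\ge M(x,p^+)+b^\top(x-q)-\tfrac12\theta k\notag\\
&\ge v_t+g_t^\top(x-q)+\tfrac\lambda2\|s\|^2-\tfrac12\theta k.\label{eq:cut}
\end{align}
At $x=w_{t-1}$ the left side is at most $v_{t-1}-\theta k$, by Lemma
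\ref{lem:entropy} and $Y_t\subseteq Y_{t-1}$. At $x=x^*$ it is at most $V$.
Average these two cases of \eqref{eq:cut} with weights $1-\tau$ and $\tau$. Since
$\tau\le1/4$, we obtain
\[
(1-\tau)v_{t-1}+\tau V\ge
v_t+\tau g_t^\top(x^*-z_{t-1})+\tfrac\lambda2\|s\|^2+\tfrac14\theta k.
\]
By Lemma \ref{lem:stale},
$\|g_t\|^2\le2\lambda^2\|s\|^2+2\|b\|^2\le2\lambda^2\|s\|^2+\lambda\theta k$. So
the last two terms above sum to at least $\|g_t\|^2/(4\lambda)$.
\end{proof}

We claim that $v_t\le P^*+\Delta/2$ for some $0\le t\le K$. Suppose instead that
$v_t-V>\Delta/4$ for all such $t$. If \eqref{eq:step} holds for the first $k$
steps, then Lemma \ref{lem:outer} gives $v_k-V\le3\Delta/2$, and so
$v_k\le P^*+2\Delta$. Lemma \ref{lem:batchstep} then gives \eqref{eq:step} at
step $k+1$. By induction it holds for all $K$ steps. Lemma \ref{lem:outer} now
yields $\tau K\Delta/4\le3\Delta/2$, which contradicts $\tau K\ge8$.

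It remains to account for the weights that were cut. Fix $t$ as in the claim and
let $y\in Y$. If $y\in Y_t$, then
$y^\top F(w_t)-c(y)\le v_t\le P^*+\Delta/2$. Otherwise
$y^\top F(a_k)-c(y)<P(w_0)-\Delta\le P^*$ for some $k\le t$. By the minimax
theorem,
\[
\min_\beta\max_{y\in Y}\Big[\sum_u\beta_u\,y^\top F(u)-c(y)\Big]
=\max_{y\in Y}\min_u\left[y^\top F(u)-c(y)\right]\le P^*+\Delta/2.
\]
By convexity, the returned point is $(\Delta/2)$-accurate.

The phase makes $m+4K=O(m+\sqrt{\ell\kappa_\Delta})$ queries. Summing over
$\kappa_\Delta=2,4,\ldots$ completes the proof.\qed

\section{Proofs of Theorems \ref{thm:epoch} and \ref{thm:example}}
\label{sec:pfexample}

\subsection{The inner solver}

Epoch makes $n+2T$ queries, as claimed. Let $x_B$ minimize $\Phi$ on $B$. Put
$\Phi^*=\Phi(x_B)$ and $\Gamma=\Phi(\tilde x)-\Phi^*$. Let
\[
J_t=F(x_t)+F(\tilde x)-2F\left(\tfrac{x_t+\tilde x}2\right)\in\reals^m_{\ge0}.
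\]
Write $\E_t$ for expectation given the samples drawn before step $t$, which
determine $x_t$ and $y_t$. The estimates are unbiased:
$\E_t\xi_t=\sum_jy_{t,j}\nabla D_j(x_t)$ and $\E_t\zeta_t=D(x_t)$.

Since $\|x_t-\tilde x\|\le2r$, we have $0\le\zeta_{t,j}\le2mLr^2\le1/\gamma$.
Parts (a) and (c) of Lemma \ref{lem:gap}, applied to each $f_i$, give
$\E_t\|\xi_t\|^2\le4L\,y_t^\top J_t$ and
$\E_t\zeta_{t,j}^2\le16mLr^2J_{t,j}$. By the choice of step sizes,
\begin{equation}\label{eq:var}
\tfrac\eta2\,\E_t\|\xi_t\|^2\le\tfrac14y_t^\top J_t,\qquad
\gamma\,\E_t\zeta_{t,j}^2\le\tfrac14J_{t,j}.
\end{equation}
All sums over $t$ in this subsection run from $1$ to $T$.

\paragraph{The $x$ updates.}
For $x\in B$, optimality of $x_t$ and Young's inequality give
\[
\cL_0(x_t,y_t)-\cL_0(x,y_t)+\xi_{t-1}^\top(x_{t-1}-x)
\le\frac{\|x-x_{t-1}\|^2-\|x-x_t\|^2}{2\eta}+\frac\eta2\|\xi_{t-1}\|^2.
\]
Sum over $t$, recall that $\xi_0=0$, and add
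$\xi_T^\top(x_T-x)\le\|x-x_T\|^2/(2\eta)+\eta\|\xi_T\|^2/2$. This yields
\begin{equation}\label{eq:xregret}
\sum_t\left[\cL_0(x_t,y_t)-\cL_0(x,y_t)+\xi_t^\top(x_t-x)\right]
\le\frac{\|x-\tilde x\|^2}{2\eta}+\frac\eta2\sum_t\|\xi_t\|^2.
\end{equation}
Take $x=(\tilde x+x_B)/2$. The functions $D_j$ and $F_j$ have the same midpoint
gaps. By convexity and Lemma \ref{lem:gap}(b),
\[
\nabla D_j(x_t)^\top(x_t-x)\ge
D_j(x_t)-\tfrac12D_j(x_B)-\tfrac12D_j(\tilde x)+\tfrac12J_{t,j}.
\]
Also, $\cL_0(\cdot,y_t)$ is convex. So the conditional expectation of the $t$th
term on the left of \eqref{eq:xregret} is at least
\[
\cL(x_t,y_t)-\frac{\cL(x_B,y_t)+\cL(\tilde x,y_t)}2+\frac{y_t^\top J_t}2
\ \ge\ \cL(x_t,y_t)-\Phi^*-\frac\Gamma2+\frac{y_t^\top J_t}2.
\]
Strong convexity of $\Phi$ gives $\|x-\tilde x\|^2\le\Gamma/(2\lambda)$. Hence
$\|x-\tilde x\|^2/(2\eta)\le2L\Gamma/\lambda\le T\Gamma/4$. Taking expectations
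in \eqref{eq:xregret} and using \eqref{eq:var}, we conclude that
\begin{equation}\label{eq:xfinal}
\E\sum_t\left[\cL(x_t,y_t)+\tfrac14y_t^\top J_t\right]
\le T\left(\Phi^*+\tfrac34\Gamma\right).
\end{equation}

\paragraph{The $y$ updates.}
By Lemma \ref{lem:entropy}, every $y\in Y$ satisfies
\[
\cL_0(x_t,y)-\cL_0(x_t,y_t)+\zeta_{t-1}^\top(y-y_t)
\le\frac{\KL(y\|y_{t-1})-\KL(y\|y_t)-\KL(y_t\|y_{t-1})}\gamma.
\]
Since $e^a\le1+a+a^2$ on $[0,1]$, inequality \eqref{eq:kl} gives, for every
$y'\in Y$,
\[
\zeta_t^\top(y'-y_t)\le\frac{\KL(y'\|y_t)}\gamma+Q_t,\qquad
Q_t:=\gamma\sum_jy_{t,j}\zeta_{t,j}^2.
\]
Sum the first inequality over $t$. Add the second with $y'=y_{t+1}$ for $t<T$,
and with $y'=y$ for $t=T$. We get
\begin{equation}\label{eq:yregret}
\sum_t\left[\cL_0(x_t,y)+\zeta_t^\top y\right]\le\frac{\KL(y\|y_0)}\gamma
+\sum_t\left[\cL_0(x_t,y_t)+\zeta_t^\top y_t+Q_t\right].
\end{equation}

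We need to replace $\zeta_t$ by its mean on the left, for all $y$ at once. Let
$U=\sum_t(D(x_t)-\zeta_t-J_t)$. For $a\ge0$ we have $e^{-a}\le1-a+a^2/2$. With
\eqref{eq:var}, this gives
\[
\E_te^{-\gamma\zeta_{t,j}}\le
\exp\left(-\gamma D_j(x_t)+\gamma J_{t,j}/8\right).
\]
Thus $\E e^{\gamma U_j}\le1$ for every $j$. By Jensen's inequality, the variable
$W=\gamma^{-1}\log\sum_jy_{0,j}e^{\gamma U_j}$ has $\E W\le0$. By \eqref{eq:kl},
$y^\top U\le\KL(y\|y_0)/\gamma+W$ for all $y\in Y$. Adding this to
\eqref{eq:yregret} gives
\begin{equation}\label{eq:yfinal}
\sum_t\left[\cL(x_t,y)-y^\top J_t\right]\le\frac{2\,\KL(y\|y_0)}\gamma+Z
\qquad\text{for all }y\in Y,
\end{equation}
where $Z=W+\sum_t[\cL_0(x_t,y_t)+\zeta_t^\top y_t+Q_t]$ does not depend on $y$.
By \eqref{eq:var} and \eqref{eq:xfinal}, $\E Z\le T(\Phi^*+\frac34\Gamma)$.

\paragraph{Moving halfway back.}
The output is the average of the midpoints $(x_t+\tilde x)/2$. Hence, for every
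$y\in Y$,
\begin{align*}
\cL(x^+,y)&\le\frac12\cL(\tilde x,y)
+\frac1{2T}\sum_t\left[\cL(x_t,y)-y^\top J_t\right]\\
&\le\frac12\Phi(\tilde x)
+\left(\frac1{\gamma T}-\frac\theta2\right)\KL(y\|y_0)+\frac Z{2T}.
\end{align*}
The second line uses \eqref{eq:yfinal} and Lemma \ref{lem:entropy} for $y_0$.
Since $T\ge2/(\gamma\theta)$, the middle term is nonpositive. Maximizing over $y$
and then taking expectations gives
$\E\Phi(x^+)\le\Phi^*+\frac12\Gamma+\frac38\Gamma$. This proves Theorem
\ref{thm:epoch}.\qed

\subsection{The accelerated method}

Let $\omega=\Delta/K^4$, and recall that $K\ge32$. Call a trial
\emph{successful} if $\Phi(w)\le\min_B\Phi+\omega$. The linearization at $q$
gives a starting point with suboptimality at most $LR^2/2$. By Theorem
\ref{thm:epoch} and Markov's inequality, each trial fails with conditional
probability at most
\[
(7/8)^S\,\frac{LR^2}{2\omega}\le\frac\delta{600K}.
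\]
The budget permits at most $600K$ trials. So all executed trials succeed with
probability at least $1-\delta$. We now analyze a run in which every trial
succeeds, at first ignoring the budget.

\paragraph{The radius search.}
Let $w^*$ minimize $\Phi$ on all of $X$. By strong convexity, the output of a
trial is within $\sqrt{2\omega/\lambda}\le r_0/4$ of $x_B$. If the output is
accepted, then $\|x_B-q\|\le3r/4$. The ball constraint is then inactive, so
$x_B=w^*$.

Conversely, the output is accepted whenever $r\ge4\|w^*-q\|$. Therefore the last
radius $\bar r_t$ tried at step $t$ satisfies
\begin{equation}\label{eq:radius}
\bar r_t\le\max\{r_0,\,8\|w^*-q_t\|\}\le8\|w_t-q_t\|+2r_0.
\end{equation}

\paragraph{Accuracy.}
For $x\in X$, strong convexity gives
\[
\Phi(x)\ge\Phi(w^*)+\tfrac\lambda2\|x-w^*\|^2
\ge\Phi(w_t)+\tfrac\lambda2\|x-w_t\|^2-\omega-R\sqrt{2\lambda\omega}.
\]
Here $R\sqrt{2\lambda\omega}=\Delta/(\tau K^2)\le\Delta/(8K)$, and also
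$\omega\le\Delta/(8K)$. Expanding the squares, we obtain
\begin{equation}\label{eq:prox}
G(x)\ge G(w_t)+g_t^\top(x-q_t)+\frac{\|g_t\|^2}\lambda-\frac\Delta{4K}.
\end{equation}
Let $u$ minimize $G$ on $X$. Average \eqref{eq:prox} at $x=w_{t-1}$ and $x=u$
with weights $1-\tau$ and $\tau$. This gives \eqref{eq:step} with
\[
v_t=G(w_t),\qquad V=G(u),\qquad
\sigma_t=\tfrac34\lambda\|w_t-q_t\|^2-\frac\Delta{4K}.
\]
We have $v_t\ge V$ for all $t$, and $v_0-V\le5\Delta/4$. Lemma \ref{lem:outer}
therefore yields
\begin{equation}\label{eq:total}
\tau\sum_{t=0}^{K-1}(G(w_t)-V)+\frac34\lambda\sum_{t=1}^K\|w_t-q_t\|^2
\le2\Delta.
\end{equation}
Since $\tau K\ge8$, the returned average $\bar w$ satisfies
$P(\bar w)\le G(\bar w)\le V+\Delta/4\le P^*+\Delta/2$.

\paragraph{Number of queries.}
Inequality \eqref{eq:total} also gives
$\sum_t\|w_t-q_t\|^2\le3\Delta/\lambda=3Kr_0^2$. By \eqref{eq:radius},
\[
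\sum_{\text{trials}}\frac{r^2}{r_0^2}
\le\frac43\sum_{t=1}^K\frac{\bar r_t^2}{r_0^2}
\le\frac43(128\cdot3K+8K)<600K.
\]
A partial run with only successful trials can be completed to a full such run by
using exact minimizers. Hence the budget never stops a run whose trials have all
succeeded.

The choice of $\tau$ ensures that
\[
\frac L\lambda=2\tau^2\kappa_\Delta\le2n,\qquad
\frac{mLr_0^2}\theta=\frac{8m\ell\tau^2\kappa_\Delta}K
\le m\ell\tau^3\kappa_\Delta\le n.
\]
By Theorem \ref{thm:epoch}, a trial of radius $r$ makes $O(nS\,r^2/r_0^2)$
queries. Because of the budget, every run of the phase makes $O(nKS)$ queries.
Here
\[
nK=O\left(n+\sqrt{n\kappa_\Delta}+(\ell mn^2\kappa_\Delta)^{1/3}\right),
\]
and $S=O(\log(\ell\kappa_\Delta/\delta))$ because $m\le n$. To finish, give each
phase failure probability $\delta/\lceil\log_2\kappa\rceil$ and sum over
$\kappa_\Delta=2,4,\ldots$. This proves Theorem \ref{thm:example}.\qed

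\section{Applications}

\subsection{The maximal loss and robust risk measures}

Let each group consist of one example. Theorem \ref{thm:example} gives
$\tilde O(n\kappa^{1/3}+\sqrt{n\kappa})$ example queries for every $Y$ and $c$.
This includes the maximal loss, conditional value at risk, and uncertainty sets
defined by an $f$-divergence.

For the maximum of $1$-smooth, $1$-Lipschitz losses on a ball of unit diameter,
our upper and lower bounds give complexity
$\tilde\Theta(n\epsilon^{-1/3}+\sqrt{n/\epsilon})$ for all small enough
$\epsilon$. The previous upper bound was the smaller of $O(n\epsilon^{-1/2})$
\cite{Nes04} and $\tilde O(n\epsilon^{-1/3}+\epsilon^{-2})$ \cite{CJJS24}.

\subsection{Strongly convex losses}

Suppose that each $F_j$ is $\mu$-strongly convex. The closed convex set $X$ may
now be unbounded. If $w_0$ is $\Delta$-accurate, the minimizer lies within
$\sqrt{2\Delta/\mu}$ of $w_0$. We run each phase on the intersection of $X$ with
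this ball, so that $\kappa_\Delta=8L/\mu$ in every phase. Starting from a
$\Delta_0$-accurate point, with $\Delta_0\ge2\epsilon$, Theorem \ref{thm:batch}
gives
\[
O\left(\left(m+\sqrt{\ell L/\mu}\right)\log(\Delta_0/\epsilon)\right)
\]
batch queries. Compared with \cite{FG}, the coefficient of $\sqrt{L/\mu}$ drops
from $\sqrt m$ to $\sqrt{1+\log m}$. In the same way, Theorem \ref{thm:example}
gives $\tilde O(n+(mn^2L/\mu)^{1/3}+\sqrt{nL/\mu})$ example queries.

\subsection{Learning under constraints}

Consider minimizing $h_0$ on $X$ subject to $h_j\le0$ for $j=1,\ldots,m-1$. Let
each $h_j$ be an average of some of the losses $f_i$. Let $h^*$ be the optimal
value, and suppose that there is a Lagrange multiplier vector of $\ell_1$ norm at
most a known $C$. Put
\[
v(x)=\max\{0,h_1(x),\ldots,h_{m-1}(x)\},\qquad P(x)=h_0(x)+(C+1)v(x).
\]
We have $P^*\le h^*$ and $h_0+Cv\ge h^*$ on $X$. So an $\epsilon$-accurate point
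for $P$ has $h_0(x)\le h^*+\epsilon$ and $v(x)\le\epsilon$.

The function $P$ is a maximum of $m$ functions. Each is a mixture of the scaled
losses $(C+2)f_i$ and the zero function. Both upper bounds therefore apply with
$\kappa$ replaced by $(C+2)\kappa$. In particular, the batch method evaluates the
full constraint Jacobian only logarithmically many times.

\section{Discussion and Open Problems}

We have determined the batch and example complexities of the worst group loss, up
to logarithmic factors, for smooth convex losses in high dimension. In both
models the dimension of the maximizing player costs only an additive term. Our
results leave the following questions open.

\begin{openProblem}
The proof of Theorem \ref{thm:batch} uses the geometry of the simplex, and it
uses the fact that the unknown part of the objective is linear in $y$. Do
$\tilde O(m+\sqrt\kappa)$ queries also suffice for the general concave dependence
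on $y\in\reals^m$ considered in \cite{FG}?
\end{openProblem}

\begin{openProblem}
Each step of Epoch solves a saddle-point problem that involves the stored
$m\times d$ Jacobian. For which ranges of the parameters can the bound of Theorem
\ref{thm:example} be attained with $\tilde O(d)$ amortized arithmetic per query?
\end{openProblem}

\appendix

\section{Proofs of Lemmas \ref{lem:entropy} and \ref{lem:gap}}\label{app:basic}

\begin{proof}[Proof of Lemma \ref{lem:entropy}]
For $s\in(0,1)$ let $y_s=(1-s)p+sy$. Then
\[
(1-s)H(p)+sH(y)-H(y_s)=(1-s)\KL(p\|y_s)+s\,\KL(y\|y_s)\ge s\,\KL(y\|y_s).
\]
With $\varphi=\psi-aH$, it follows that
$\varphi(p)\ge\varphi(y_s)\ge(1-s)\varphi(p)+s\varphi(y)+as\,\KL(y\|y_s)$.
Rearrange, divide by $s$, and let $s\to0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gap}]
Let $a=(x+x')/2$. A convex function on $\reals^d$ with $L$-Lipschitz gradient
satisfies
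\[
f(u)-f(a)-\nabla f(a)^\top(u-a)\ge\frac1{2L}\|\nabla f(u)-\nabla f(a)\|^2
\]
for all $u$ \cite[Theorem 2.1.5]{Nes04}. Add the cases $u=x$ and $u=x'$. The left
sides sum to $J$, and the right sides to at least
$\|\nabla f(x)-\nabla f(x')\|^2/(4L)$. This proves (a).

Part (b) is a rearrangement of $f(a)\ge f(x)+\nabla f(x)^\top(a-x)$. For (c),
convexity gives
\[
0\le f(x)-f(x')-\nabla f(x')^\top(x-x')
\le(\nabla f(x)-\nabla f(x'))^\top(x-x').
\]
Now apply Cauchy--Schwarz and (a).
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

For each bound we give a distribution over instances on which every deterministic
algorithm with too few queries fails with probability greater than $1/3$.
Averaging over the random bits extends this to randomized algorithms.

\paragraph{The term $n$.}
Choose an index $i$ and a sign $\sigma$ uniformly. Let
$f_i(x)=\Lambda(R/2-\sigma x_1)$ with $\Lambda>2n\epsilon/(mR)$, and let all other
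losses be zero. Then $P^*=0$, and every $\epsilon$-accurate point has
$\sigma x_1>0$. With at most $n/8$ example queries, the success probability is at
most $1/8+1/2<2/3$.

\paragraph{The terms $(mn^2\kappa)^{1/3}$ and $\sqrt{n\kappa}$.}
Let
\[
T^*=\max\left\{\left(\frac{m\kappa}{128n}\right)^{1/3},
\left(\frac\kappa{128n}\right)^{1/2}\right\}.
\]
If $T^*<2$, the previous bound suffices. Otherwise choose an integer
$T\in[T^*/2,T^*)$. We show that $nT/16$ example queries are not enough.

Draw $i_1,\ldots,i_T$ independently and uniformly from $\{1,\ldots,n\}$. Take $T$
disjoint blocks of $N$ coordinates each. Let $v_t$ be supported on block $t$,
with independent uniform entries $\pm1/\sqrt N$. Put $a=R/(2\sqrt T)$ and
$\alpha=a/(3T)$. Let $u_0(x)=a$, and $u_t(x)=v_t^\top x$ for $t\ge1$. Define
\[
\psi_t(x)=\frac L8\left[u_{t-1}(x)-u_t(x)-\alpha\right]_+^2,\qquad
f_i=\sum_{t:\,i_t=i}\psi_t.
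\]
The $v_t$ are orthonormal, and the difference operator has norm at most $2$. So
each $f_i$ is convex with $L$-Lipschitz gradient. All the $\psi_t$ and their
gradients vanish at $a\sum_tv_t\in X$. Thus $P^*=0$, and the losses are
$LR$-Lipschitz on $X$.

If $|u_T(x)|\le\alpha/2$, then
$\sum_t[u_{t-1}(x)-u_t(x)-\alpha]_+\ge a-\alpha/2-T\alpha\ge a/2$. It follows
that
\begin{equation}\label{eq:bad}
P(x)\ge\max\left\{\frac mn\max_t\psi_t(x),\ \frac1n\sum_t\psi_t(x)\right\}
\ge\frac{LR^2}{128n}\max\left\{\frac m{T^3},\frac1{T^2}\right\}>\epsilon.
\end{equation}

Run the algorithm against a simulated oracle with a counter $k$, initially $0$.
On query $(i,x)$, it increments $k$ if $k<T$ and $i=i_{k+1}$. It then answers
using only the terms $\psi_t$ of $f_i$ with $t\le k$. Call a query point or the
output \emph{typical} if $|u_t(x)|\le\alpha/2$ for all $t>k$, where $k$ is the
counter when the point is chosen.

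At a typical point, $\psi_t$ and its gradient vanish for all $t\ge k+2$. The
simulated answer is therefore the true answer. When the counter is $k$, the
simulated run has not used $v_{k+1},\ldots,v_T$. By Hoeffding's inequality, the
probability that some point is not typical is at most
$2T(nT+1)\exp(-N\alpha^2/(2R^2))$. Choose $N$ so that this is at most $1/4$.

Call $t$ \emph{fast} if the counter moves from $t-1$ to $t$ within $n/8$ queries.
Condition on all variables except $i_t$. Until that move, the simulated run does
not depend on $i_t$. Hence $t$ is fast with probability at most $1/8$. To reach
$k=T$ within $nT/16$ queries, at least $T/2$ indices must be fast. By Markov's
inequality, this has probability at most $1/4$.

Thus, with probability at least $1/2$, the true and simulated runs agree and the
output satisfies $|u_T(x)|\le\alpha/2$. By \eqref{eq:bad}, the algorithm then
fails. This proves part 1.

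\paragraph{The term $\sqrt\kappa$.}
Let all the losses be equal. A batch query is then an example query for a single
function, and part 1 applies with $m=n=1$.

\paragraph{The term $m$.}
We may assume $m\ge8$. Let $k=\lfloor m/2\rfloor$, and let $M$ be a $k\times k$
matrix of independent standard Gaussians, acting on the first $k$ coordinates.
Choose $C\ge1$ such that $\|M\|,\|M^{-1}\|\le C$ with probability at least $0.9$.
Fix a known vector $b$ of norm $R/(2C)$.

Let the group losses be the $2k$ functions $\pm\Lambda(Mx-b)_i$, together with
the zero function if $m$ is odd. Then $P(x)=\Lambda\|Mx-b\|_\infty$, and $P^*=0$
whenever $\|M^{-1}\|\le C$. A batch query can be simulated by one right product
$Mv$ and one left product $M^\top u$.

Suppose the algorithm makes at most $k/2-1$ queries. Count its output as one more
right product. Orthonormalize the right vectors in order, obtaining
$v_1,\ldots,v_s$ with $s\le k/2$. Given the earlier products, the block of $M$
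between the orthogonal complements of the earlier right and left vectors is still
standard Gaussian.

When $v_t$ is chosen, there are at most $k/2-1$ earlier left vectors. So some
unit vector, determined by the past, is orthogonal to all of them and to
$b,Mv_1,\ldots,Mv_{t-1}$. Its inner product with $Mv_t$ is standard Gaussian. By
a union bound, with probability at least $0.9$ every $Mv_t$ has distance at least
$1/(10k)$ from the span of $b,Mv_1,\ldots,Mv_{t-1}$.

Now compute the volume spanned by $b,Mv_1,\ldots,Mv_s$ in two ways, with $b$
first and with $b$ last. With probability at least $0.8$ we have $P^*=0$ and
\[
\|b\|\,(10k)^{-s}\le
C^s\,\mathrm{dist}\big(b,\ \mathrm{span}\{Mv_1,\ldots,Mv_s\}\big).
\]
The output $x$ then satisfies $\|Mx-b\|\ge\|b\|(10kC)^{-k}$. This bound does not
depend on $\Lambda$, so $P(x)>\epsilon$ when $\Lambda$ is large enough. This
proves part 2.\qed

\end{document}
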